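# On the Simultaneous Coverage of Confidence Ellipsoids for Geometric Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and De Gooijer (2004) proposed confidence ellipsoids for the geometric conditional quantile of a $d$-dimensional response, $d\ge2$, at one value of an $s$-dimensional covariate. We ask whether the plug-in ellipsoids, with an enlarged critical value, form a confidence band over a cube of covariate values. We assume i.i.d. data with a smooth density that is positive at the quantiles, a smooth compactly supported kernel, an undersmoothing bandwidth with $nh^s\sim c_0n^\gamma$, and a quantile function whose derivative has rank at least $\min(s,d-1)$ somewhere. The band then has its nominal limiting level $1-\alpha$ if and only if $d\ge s+2$ and $\gamma>2/(2d-s)$. Otherwise its coverage tends to $(1-\alpha)e^{-\Lambda}$ for an explicit $\Lambda\in(0,\infty]$, and no critical value gives more than $e^{-\Lambda}$. The loss occurs where the fitted surface meets an observation. For $\gamma<1/d$ it persists on a grid with one point per kernel window. A truncated Hessian estimate restores the nominal level in all cases.

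**AMS subject classification:** 62G15, 62G20, 60F05.

**Key words and phrases:** Confidence band; confidence ellipsoids; geometric conditional quantile; kernel function; Poisson approximation.

## 1 Introduction

An estimated quantile curve is usually drawn with a band around it, and one would like the band to contain the whole of the true curve. For a scalar response the route to such a band goes back to Bickel and Rosenblatt (1973). One keeps the pointwise intervals and enlarges the critical value; see Härdle (1989) and Chao, Proksch, Dette and Härdle (2017).

For a vector response, Cheng and De Gooijer (2004) studied a kernel version of the geometric quantile of Chaudhuri (1992, 1996). They derived pointwise confidence ellipsoids and displayed pointwise bands along a covariate. Chowdhury and Chaudhuri (2019) gave pointwise confidence sets for functional data. Deb, Neves and Roy (2024) obtained simultaneous bounds in a spatio-temporal model, under an assumption that keeps the observations at a fixed distance from the parameter set. Here we ask whether the scalar route works for the ellipsoids of Cheng and De Gooijer when the responses have a positive density at the quantile.

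Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R^s\times\mathbb R^d$, with $d\ge2$. Fix $u\in\mathbb R^d$ with $\|u\|<1$, and put $\Phi(u,y)=\|y\|+\langle u,y\rangle$. For a kernel $K$ and a bandwidth $h=h_n$, write $K_i(x)=K((x-X_i)/h)$ and $N=nh^s$. The $u$-th geometric conditional quantile and its estimator are

$$Q(x)=\arg\min_\theta\mathbb E\{\Phi(u,Y-\theta)-\Phi(u,Y)\mid X=x\},\qquad \hat Q_n(x)=\arg\min_\theta\sum_{i=1}^nK_i(x)\Phi(u,Y_i-\theta).$$

Let $U(y)=y/\|y\|$ and $P(y)=\{I_d-U(y)U(y)^T\}/\|y\|$, both taken to be zero at $y=0$. The asymptotic covariance of $\hat Q_n(x)$ involves

$$D(x)=\mathbb E[P(Y-Q(x))\mid X=x],\qquad \Sigma(x)=\mathbb E[\{U(Y-Q(x))+u\}\{U(Y-Q(x))+u\}^T\mid X=x].$$

Their plug-in estimates $D_n(x)$ and $\Sigma_n(x)$ replace $Q$ by $\hat Q_n$ and the conditional expectation by the average with weights $K_i(x)/\sum_jK_j(x)$. They are the matrices $D_{1,n}$ and $D_{(n)}$ in Corollary 2.2 of Cheng and De Gooijer (2004). With $g_n(x)=N^{-1}\sum_iK_i(x)$, the ellipsoid with critical value $c$ contains $Q(x)$ when

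$$T_n(x):=\frac{Ng_n(x)}{\int K^2}\,\big\|\Sigma_n(x)^{-1/2}D_n(x)\{\hat Q_n(x)-Q(x)\}\big\|^2\le c.\tag{1.1}$$

The band over $\mathcal X=[0,1]^s$ therefore covers $Q$ when $M_n:=\sup_{x\in\mathcal X}T_n(x)\le c$.

In this paper we determine the limiting coverage of this band. As $x$ moves, $\hat Q_n(x)$ may run into an observation $Y_i$, stay there briefly, and leave. On the way in, one term of $D_n(x)$ diverges and the ellipsoid collapses onto a segment, which almost surely misses $Q(x)$. We find when such contacts occur. In the borderline cases we show that their number is asymptotically Poisson and independent of the ordinary sampling error, and we compute its mean.

The closest results we know concern a single unconditional median. Drezner and Simchi-Levi (1992) showed that the spatial median of $n$ uniform points in a disc is a data point with probability about $1/n$. Bose and Chaudhuri (1993) studied the estimation of its dispersion matrix. Our proofs use the classical optimality test at a data point (Kuhn, 1973), the add-one-point characterization of the Poisson law (Chen, 1975; Barbour, Holst and Janson, 1992), and a first-order form of the tube formula of Weyl (1939).

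Section 2 lists the conditions and states the results. Section 3 evaluates the coverage in examples, and Section 4 summarizes. The proofs are in the Appendix. We write $f(x,y)$, $g(x)$ and $f(y|x)$ for the joint, marginal and conditional densities. A dot denotes a Jacobian matrix, $\kappa_j$ is the volume of the unit ball of $\mathbb R^j$, and $J(B)=\det(B^TB)^{1/2}$. Limits are taken as $n\to\infty$.

## 2 Main Results

We use three conditions.

CONDITION 1. *For some open set $\mathcal O\supset\mathcal X$, $f$ is continuous on $\mathcal O\times\mathbb R^d$ and twice continuously differentiable in $x$. On this set, $f$ and these derivatives are dominated by a bounded integrable function $\bar f(y)$. Moreover, $g>0$ on $\mathcal O$, and $f(x,Q(x))>0$ for $x\in\mathcal X$.*

CONDITION 2. *$K$ is a symmetric, twice continuously differentiable probability density on $\mathbb R^s$, and $\{K>0\}$ is the open unit ball.*

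CONDITION 3. *$N\sim c_0n^\gamma$, with $c_0>0$ and $0<\gamma<4/(s+4)$.*

Every nondegenerate normal law satisfies Condition 1, and the triweight kernel satisfies Condition 2. The upper bound in Condition 3 is the usual undersmoothing requirement.

Let $T_n^\circ$ and $M_n^\circ$ be the oracle statistics, in which the true $D(x)$ replaces $D_n(x)$. Let $W_n$ be the number of responses $Y_i$ that lie on the fitted surface $\hat Q_n(\mathcal X)$. For $s<d$, define

$$\Lambda_n=\kappa_{d-s}\int K^{d-s}\int_{\mathcal X}\{Ng(x)\}^{s+1-d}\,\frac{f(Q(x)|x)}{\det D(x)}\;\mathbb E\,J\Big(D(x)\dot Q(x)+\frac{\Sigma(x)^{1/2}\Gamma\,\Omega^{1/2}}{\{Nh^2g(x)\}^{1/2}}\Big)dx.\tag{2.1}$$

Here $\Gamma$ is a $d\times s$ matrix of independent standard normal variables, and $\Omega=\int\nabla K\,\nabla K^T$.

**Theorem 2.1.** *Assume Conditions 1 to 3.*

*i) If $s<d$, then $\Lambda_n$ has a limit $\Lambda\in[0,\infty]$, and*

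$$\mathbb P(M_n<\infty)\to e^{-\Lambda},\qquad \sup_{c\in\mathbb R}\big|\mathbb P(M_n\le c)-e^{-\Lambda}\,\mathbb P(M_n^\circ\le c)\big|\to0.\tag{2.2}$$

*If $\Lambda<\infty$, then for every integer $j\ge0$,*

$$\sup_{c\in\mathbb R}\Big|\mathbb P(W_n=j,\ M_n^\circ\le c)-e^{-\Lambda}\frac{\Lambda^j}{j!}\,\mathbb P(M_n^\circ\le c)\Big|\to0.\tag{2.3}$$

*ii) Let $s\ge d$. If $\gamma\le2/(s+2)$, or if $\dot Q$ has rank at least $d-1$ at some point of $\mathcal X$, then $\mathbb P(M_n=\infty)\to1$. In this case we put $\Lambda=\infty$.*

By (2.2), no finite critical value, whether fixed or computed from the data, gives a limiting coverage above $e^{-\Lambda}$. The convention $P(0)=0$ is not responsible. The proof shows that $T_n$ diverges along points $x$ at which $\hat Q_n(x)$ is not an observation.

To calibrate the band, let $\zeta$ be a centred Gaussian field from $\mathbb R^s$ to $\mathbb R^d$ with covariance $I_d\,(K*K)(t-\bar t)/\int K^2$. For $0<\alpha<1$, let $c_n(\alpha)$ be the $(1-\alpha)$-quantile of $\sup_{x\in\mathcal X}\|\zeta(x/h)\|^2$. This number does not depend on the law of $(X,Y)$.

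**Corollary 2.2.** *Under Conditions 1 to 3, $\mathbb P(M_n^\circ\le c_n(\alpha))\to1-\alpha$. Suppose also that $\dot Q$ has rank at least $\min(s,d-1)$ at some point of $\mathcal X$. For $d>s$, put $\gamma^*=2/(2d-s)$. Then $\mathbb P(M_n\le c_n(\alpha))$ has the following limit, where $0<\Lambda<\infty$ wherever $\Lambda$ appears.*

| | $\gamma<\gamma^*$ | $\gamma=\gamma^*$ | $\gamma>\gamma^*$ |
|---|---|---|---|
| $d\ge s+2$ | $0$ | $(1-\alpha)e^{-\Lambda}$ | $1-\alpha$ |
| $d=s+1$ | $0$ | $(1-\alpha)e^{-\Lambda}$ | $(1-\alpha)e^{-\Lambda}$ |

*For $d\le s$ the limit is $0$ for every $\gamma$.*

In practice a band is computed on a grid, which may step over the contacts. The next result shows that the critical number of grid points is about $N^{d-1}$.

**Theorem 2.3.** *Assume Conditions 1 to 3. Let $\mathcal X_n\subset\mathcal X$ be a nonrandom set of $m_n$ points, and let $\rho>0$.*

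*i) If $m_n\le N^{d-1-\rho}$, then $\max_{\mathcal X_n}|T_n-T_n^\circ|=O_P(n^{-\epsilon})$ for some $\epsilon>0$. In particular, $T_n(x)\xrightarrow{\mathcal D}\chi^2_d$ at each fixed $x\in\mathcal X$.*

*ii) If $m_n\ge N^{d-1+\rho}$ and the points are more than $2h$ apart, then $\mathbb P(\max_{\mathcal X_n}T_n>N^{\rho/2})\to1$.*

A grid with spacing $3h$ has of order $n/N$ points, so part *ii)* applies to it whenever $\gamma<1/d$. Its coverage then tends to zero for every critical value of logarithmic order, including the Bonferroni value.

The defect can be repaired without changing $\hat Q_n$. Let $D_n^*(x)$ be $D_n(x)$ with the terms for which $\|Y_i-\hat Q_n(x)\|\le\tau_n$ set to zero. Let $M_n^*$ be the corresponding supremum.

**Theorem 2.4.** *Assume Conditions 1 to 3, and let $N^{\rho-1}\le\tau_n\le N^{-\rho}$ for some $\rho>0$. Then $\mathbb P(M_n^*\le c_n(\alpha))\to1-\alpha$, for all $d\ge2$ and $s\ge1$.*

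## 3 Examples

### 3.1 The critical dimension

Let $d=s+1$ and $\gamma>2/(s+2)$. Then $Nh^2\to\infty$, and (2.1) gives

$$\Lambda=2\int_{\mathcal X}\frac{f(Q(x)|x)}{\det D(x)}\,J\big(D(x)\dot Q(x)\big)\,dx.\tag{3.1}$$

This is a weighted area of the true quantile surface. It does not depend on the kernel, the bandwidth or the design density.

### 3.2 A bivariate normal response

Take $d=2$, $s=1$, $u=0$ and $Y=m(X)+\varsigma e$, where $e\sim N(0,I_2)$ is independent of $X$. Let $m$ and $g>0$ be twice continuously differentiable. Then

$$Q=m,\qquad f(Q(x)|x)=\frac1{2\pi\varsigma^2},\qquad D=\frac1{2\varsigma}\sqrt{\frac\pi2}\;I_2,\qquad\Sigma=\tfrac12I_2.$$

For $2/3<\gamma<4/5$, formula (3.1) becomes $\Lambda=(2/\pi)^{3/2}L/\varsigma$, where $L$ is the length of the curve $m$ over $[0,1]$. A nominal 95% band has the following limiting coverage.

| $L/\varsigma$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
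| $0.95\,e^{-\Lambda}$ | 0.737 | 0.572 | 0.344 | 0.125 | 0.016 |

For $\gamma<2/3$ the random term in (2.1) dominates, $\Lambda_n$ is of order $(nh^3)^{-1/2}$, and the coverage tends to zero. Cheng and De Gooijer (2004) used $d=2$, $s=1$ and $\gamma=0.39$ in their simulations. With that bandwidth and a kernel satisfying Condition 2, the simultaneous coverage tends to zero even on a grid with spacing $3h$. This does not contradict their results, which are pointwise.

## 4 Summary

Under Conditions 1 to 3, each plug-in ellipsoid has the correct limiting level. Under the rank condition of Corollary 2.2, the band they form has the correct level only when $d\ge s+2$ and $\gamma>2/(2d-s)$. In the borderline cases the coverage is multiplied by the Poisson probability that the fitted surface meets no observation. Leaving the nearest observations out of the Hessian estimate removes this factor. All results are asymptotic and concern a fixed index $u$.

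## Appendix A: Proofs of the Main Results

### A.1 Some lemmas

Conditions 1 to 3 are in force throughout. Put

$$\ell=\log n,\qquad\sigma=h+N^{-1/2},\qquad a=\lim h/\sigma,\qquad b=\lim N^{-1/2}/\sigma.$$

Let $R=N^\beta$, where $\beta\in(0,1/4]$ is so small that $\ell^sR^d\le\sigma^{-1/4}$ for large $n$. The constants $C$ and $\epsilon>0$ may change from line to line. The exponent $\epsilon$ may depend on $\beta$, but $C$ does not. Inequalities are asserted for large $n$.

An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$. A prime marks a quantity computed from the first $n-1$ observations, with $h$ and $N$ unchanged. Removing one or two observations does not affect the lemmas or their proofs. We write $B(z,r)$ for a closed ball.

Define

$$S(x,\theta)=\int\{U(y-\theta)+u\}f(x,y)\,dy,\qquad A(x,\theta)=\int P(y-\theta)f(x,y)\,dy,$$

and $A(x)=A(x,Q(x))=g(x)D(x)$. For nonzero $y$ and $\bar y$ whose smaller norm is $r$,

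$$\|U(y)-U(\bar y)\|\le2\|y-\bar y\|/r,\qquad\|P(y)-P(\bar y)\|\le C\|y-\bar y\|^{1/2}r^{-3/2}.$$

Since $d\ge2$, the integral $\int\|y-\theta\|^{-3/2}\bar f(y)\,dy$ is bounded in $\theta$. Hence $\partial_\theta S=-A$, the matrix $A(x,\theta)$ is positive definite and locally Hölder of order $1/2$, and $\partial_xS$ is locally Lipschitz.

The quantile $Q(x)$ is the unique zero of $S(x,\cdot)$ (Kemperman, 1987; Chaudhuri, 1996). By the implicit function theorem, $Q$ is $C^1$ and $A(x)\dot Q(x)=\partial_xS(x,Q(x))$. The matrix $\Sigma$ is positive definite and locally Lipschitz. Fix a closed cube $\mathcal X^+\subset\mathcal O$ with $\mathcal X$ in its interior, and a closed ball $\Theta$ containing the unit neighbourhood of $Q(\mathcal X^+)$.

The sample counterparts are

$$S_n(x,\theta)=\frac1N\sum_iK_i(x)\{U(Y_i-\theta)+u\},\qquad A_n(x,\theta)=\frac1N\sum_iK_i(x)P(Y_i-\theta).$$

Put $G_n=\sqrt N(S_n-\mathbb ES_n)$, and let $A_n^\tau$ be $A_n$ without the terms for which $\|Y_i-\theta\|\le\tau$. Uniformly on $\mathcal X^+\times\Theta$, we have $\mathbb ES_n=S+O(h^2)$ and $\partial_x\mathbb ES_n=\partial_xS+O(h)$.

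The following inequality combines Talagrand (1996) with the moment bound of Giné and Guillou (2001).

**Fact A.1.** *Let $\xi_i$ be i.i.d. Let $\mathcal F$ be a measurable class of functions with $|\phi|\le B_0$ and $\mathbb E\phi(\xi_1)^2\le\varsigma^2\le B_0^2$. Suppose that its $L^2$ covering numbers at radius $\varepsilon B_0$ are at most $(A_0/\varepsilon)^{v_0}$ under every probability measure, for $0<\varepsilon<1$, where $A_0\ge e$ and $v_0\ge1$. If $t\ge v_0\log(A_0B_0/\varsigma)$, then with probability at least $1-e^{-t}$,*

$$\sup_{\phi\in\mathcal F}\Big|\sum_{i=1}^n\{\phi(\xi_i)-\mathbb E\phi(\xi_i)\}\Big|\le C(\varsigma\sqrt{nt}+B_0t).$$

**Lemma A.2.** *With overwhelming probability, the following hold uniformly in $x,\bar x\in\mathcal X^+$ and $\theta,\bar\theta\in\Theta$.*

*a) $G_n(x,\theta)$ and $h\partial_xG_n(x,\theta)$ are bounded by $C\ell$. They change by at most $n^{-\epsilon}$ when $\theta$ is replaced by $\bar\theta$ with $\|\theta-\bar\theta\|\le\sigma^{1/2}$.*

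*b) $\|A_n^\tau(x,\theta)-A(x,\theta)\|\le n^{-\epsilon}$ for $R/(4N)\le\tau\le1/R$.*

*c) $\hat Q_n(x)$ is unique, $\|\hat Q_n(x)-Q(x)\|\le C\ell N^{-1/2}$, and $\|\hat Q_n(x)-\hat Q_n(\bar x)\|\le C\ell(\sigma/h)\|x-\bar x\|$. Removing one observation moves $\hat Q_n(x)$ by at most $C/N$.*

*d) $\sqrt NA(x)\{\hat Q_n(x)-Q(x)\}=G_n(x,Q(x))+O(n^{-\epsilon})$. Also, $g_n-g$ and $\Sigma_n-\Sigma$ are $O(n^{-\epsilon})$.*

*Proof.* Each summand is the product of $K$ or a first derivative of $K$, which is $C/h$-Lipschitz in $x$, and a semialgebraic function of $(Y_i,\theta,\bar\theta,\tau)$. The latter functions form VC-subgraph classes. So Fact A.1 applies with $A_0$ a power of $n$ and $t=\ell^2$.

Summands that are bounded by $B_0$ and have second moment at most $h^sv$ thus give a deviation of at most $C\{\ell(v/N)^{1/2}+\ell^2B_0/N\}$, after division by $N$. For *a)* take $B_0=C$, with $v=C$ for the sums and $v=C\sigma^{1/2}$ for their increments. For *b)* take $B_0=CN/R$ and $v=C\ell$; the bias is $O(h+1/R)$. The same bound applies to $g_n$ and to the weighted sum of outer products of $U(Y_i-\theta)+u$.

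The criterion $L_n(x,\theta)=N^{-1}\sum_iK_i(x)\Phi(u,Y_i-\theta)$ has $-S_n$ as a subgradient. Away from the observations its Hessian is $A_n\succeq A_n^\tau\succeq I_d/C$. It is therefore strongly convex on $\Theta$. Since $\|S_n(x,Q(x))\|\le C\ell N^{-1/2}$, its minimizer over $\Theta$ is interior, and hence global. Strong convexity gives

$$\|\hat Q_n(x)-\theta\|\le C\|\xi\|\quad\text{for every subgradient }\xi\text{ of }L_n(x,\cdot)\text{ at }\theta\in\Theta.\tag{A.1}$$

Apply (A.1) at $\theta=Q(x)$, at $\theta=\hat Q_n(\bar x)$, and at the leave-one-out estimate. In the second case there is a subgradient equal to $S_n(\bar x,\theta)-S_n(x,\theta)+O(\|x-\bar x\|/(Nh))$, because the $Y_i$ are distinct, and $\|\partial_xS_n\|\le C\ell\sigma/h$. In the third case there is one of norm at most $C/N$. This proves *c)*.

Finally, $S_n(x,\hat Q_n(x))=O(1/N)$, $\sqrt Nh^2=O(n^{-\epsilon})$, and

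$$S(x,\hat Q_n(x))=-A(x)\{\hat Q_n(x)-Q(x)\}+O(\ell^{3/2}N^{-3/4}).$$

Together with *a)* and *c)*, these give *d)*. □

Let $\mathcal G$ be the event that these bounds, and (A.1), hold for the sample and for each leave-one-out sample. Let $\mathcal G'\supset\mathcal G$ be the event that they hold for the first $n-1$ observations. Put

$$\zeta_n(x)=\Big\{g(x)\Sigma(x)\int K^2\Big\}^{-1/2}G_n(x,Q(x)),\qquad Z_n=\sup_{\mathcal X}\|\zeta_n\|.$$

On $\mathcal G$, uniformly in $x$,

$$T_n^\circ(x)^{1/2}=\|\zeta_n(x)\|+O(n^{-\epsilon}).\tag{A.2}$$

Call $x$ *regular* if $N\|Y_j-\hat Q_n(x)\|>R$ for every $j$ with $X_j\in B(x,h)$. On $\mathcal G$, at a regular point, Lemma A.2 gives

$$A_n(x,\theta)=A(x)+O(n^{-\epsilon})\ \text{ for }N\|\theta-\hat Q_n(x)\|\le R/2,\qquad T_n(x)^{1/2}=\|\zeta_n(x)\|+O(n^{-\epsilon}).\tag{A.3}$$

**Lemma A.3.** *Let $\tilde Z_n=\sup_{x\in\mathcal X}\|\zeta(x/h)\|$.*

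*a) $\sup_c|\mathbb P(Z_n\le c)-\mathbb P(\tilde Z_n\le c)|\to0$, and $\sup_c\mathbb P(|Z_n-c|\le n^{-\epsilon})\to0$ for every $\epsilon>0$.*

*b) $\mathbb P(Z_n\le c_1\sqrt\ell)\to0$ for some $c_1>0$.*

*c) For each $\eta>0$ there is $\epsilon_\eta>0$ such that $\mathbb P(\sup_{\mathcal X\cap B(z,h)}\|\zeta_n\|>\eta\sqrt\ell)\le n^{-\epsilon_\eta}$ for all $z$.*

*Proof.* On $\mathcal G$,

$$\|\zeta_n(x)-\zeta_n(\bar x)\|\le C\ell\|x-\bar x\|/h+Cn^{-\epsilon}\quad\text{for }\|x-\bar x\|\le h.$$

Take $n^{-2}$-nets of $\mathcal X$ and of the unit sphere. Up to $O(n^{-\epsilon})$, $Z_n$ is then a maximum of $p\le n^C$ variables $\langle e,\zeta_n(x)\rangle$. By Dudley's entropy bound, the analogous statement holds for $\tilde Z_n$ with probability tending to one. Each of the $p$ variables is $n^{-1/2}$ times a sum of centred i.i.d. terms bounded by $Ch^{-s/2}$. A change of variables shows that the two covariance matrices differ entrywise by $O(h)$.

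We use three known bounds, valid when the variances are bounded above and away from zero.

- For summands bounded by $B_0$, the Kolmogorov distance between the maximum and its Gaussian counterpart is at most $C\{B_0^2\log^7(pn)/n\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- The maxima of two centred Gaussian vectors whose covariances differ by at most $\Delta$ are within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$ (the same authors, 2015, Theorem 2).
- A Gaussian maximum falls in a given interval of length $\delta$ with probability at most $C\delta\sqrt{\log p}$ (Nazarov's inequality; the same authors, 2017, Lemma A.1).

Since $B_0^2/n=C/N$, these prove *a)*. Part *b)* follows, because $\tilde Z_n$ dominates the maximum of $h^{-s}/C$ independent standard normal variables. For *c)*, take a net of mesh $h/\ell$ in $\mathcal X\cap B(z,h)$ and apply Bernstein's inequality at its $O(\ell^s)$ points. □

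From now on let $k=\min(s,d-1)$. Put $\mathcal S=\mathcal X$ if $s<d$. If $s\ge d$, put $\mathcal S=[0,1]^k\times\mathcal A$, where $\mathcal A$ is a fixed finite subset of $(0,1)^{s-k}$. Define

$$r_i=N\inf\{\|Y_i-\hat Q_n(x)\|:x\in\mathcal S\cap B(X_i,h)\},\qquad W=\#\{i:r_i=0\},$$

with $\inf\emptyset=\infty$.

**Lemma A.4.** *Almost surely on $\mathcal G$, $W$ is the number of responses in $\hat Q_n(\mathcal S)$, and $\sup_{\mathcal S}T_n=\infty$ if and only if $W\ge1$.*

*Proof.* Condition on the covariates. The responses then have a joint density. Let $x$ range over an open $k$-dimensional neighbourhood of $\mathcal S$, and consider

$$\Psi_i^\pm(x,y_1,\dots,y_n)=\sum_{j\ne i}K_j(x)\{U(y_j-y_i)+u\}+K_i(x)\{u\pm U(y_i-Q(x))\}.$$

Restrict this map to the open set where at least three weights are positive, the $y_j$ are distinct with no three collinear, and $y_i\ne Q(x)$. There it is $C^1$. For two indices $j,l\ne i$ with positive weights, its derivatives in $y_j$ and $y_l$ have as ranges the distinct hyperplanes $(y_j-y_i)^\perp$ and $(y_l-y_i)^\perp$. So $\Psi_i^\pm$ is a submersion, and its zero set is a $C^1$ manifold of dimension $k+nd-d<nd$.

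The projection of this manifold on $\mathbb R^{nd}$ is a null set, and $Q(\mathcal S)$ is null in $\mathbb R^d$. On $\mathcal G$, every $x$ has at least three positive weights. Hence, almost surely on $\mathcal G$, no $\Psi_i^\pm$ vanishes at a point of $\mathcal S$, and no $Y_i$ lies in $Q(\mathcal S)$.

If $\hat Q_n(x)=Y_i$ and $K_i(x)=0$, the score equation reads $\Psi_i^\pm=0$. So $\hat Q_n(x)=Y_i$ implies $K_i(x)>0$, which proves the first claim. If $W=0$, then $D_n$ is bounded on $\mathcal S$ by compactness, and so is $T_n$.

Now let $r_i=0$. The set $\{x\in\mathcal S:\hat Q_n(x)=Y_i\}$ is closed, nonempty and contained in $B(X_i,h)$. It therefore has a boundary point $x^*$ relative to $\mathcal S$. Choose $x_m\to x^*$ in $\mathcal S$ such that $\hat Q_n(x_m)$ is not an observation and $v_m=U(Y_i-\hat Q_n(x_m))$ converges to some $v$. The score equations at $x_m$ give, in the limit,

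$$\sum_{j\ne i}K_j(x^*)\{U(Y_j-Y_i)+u\}+K_i(x^*)(u+v)=0.$$

Hence $v\ne\pm U(Y_i-Q(x^*))$. It follows that $(I_d-v_mv_m^T)\{\hat Q_n(x_m)-Q(x_m)\}$ has a nonzero limit. Since $K_i(x^*)>0$, the $i$-th term of $D_n(x_m)\{\hat Q_n(x_m)-Q(x_m)\}$ diverges, while the other terms stay bounded. As $\Sigma_n\preceq4I_d$, we get $T_n(x_m)\to\infty$. □

The next lemma is deterministic.

**Lemma A.5.** *Let $\mathcal B$ be a closed ball in $\mathbb R^k$, $1\le k<d$, and let $\varrho$ be continuous on $\mathcal B$. Let $F_n\to F$ in $C^1(\mathcal B,\mathbb R^d)$, and let $0<\varepsilon_n\to0$. Suppose that almost every $t$ with $J(\dot F(t))>0$ is the only preimage of $F(t)$. Then*

$$\varepsilon_n^{k-d}\,\mathrm{vol}\{y:\|y-F_n(t)\|\le\varepsilon_n\varrho(t)\text{ for some }t\in\mathcal B\}\to\kappa_{d-k}\int_{\mathcal B}\varrho_+^{d-k}J(\dot F)\,dt.$$

*Proof.* Let $v_n(I)$ and $v(I)$ denote the two sides with $t$ restricted to $I\subset\mathcal B$. The $F_n$ are uniformly Lipschitz. Covering by cubes of side $\varepsilon_n$ therefore gives $\limsup v_n(I)\le C|I|$ for Jordan measurable $I$.

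Fix $\eta>0$ and an interior point $t_0$. We claim that all small enough cubes $I$ centred at $t_0$ satisfy

$$\limsup|v_n(I)-v(I)|\le\eta|I|.\tag{A.4}$$

Put $L=\dot F(t_0)$. Given $\omega>0$, we have $\|\dot F_n-L\|+|\varrho-\varrho(t_0)|\le\omega$ on $I$, for small $I$ and large $n$.

If $L$ has a kernel, cover $I$ by $C\omega|I|\varepsilon_n^{-k}$ boxes of length $\varepsilon_n/\omega$ in a kernel direction and $\varepsilon_n$ in the other directions. The part of each box in $I$ is mapped into a ball of radius $C\varepsilon_n$. So $\limsup v_n(I)$ and $v(I)$ are both $O(\omega)|I|$.

If $L$ is injective, let $\pi$ be the orthogonal projection on its range. Then $F_n(I)$ is the graph of an $O(\omega)$-Lipschitz function over $\pi F_n(I)$, a set of measure $\{1+O(\omega)\}J(L)|I|$. Over each point of this set, the fibre of the $r$-neighbourhood of the graph lies between $(d-k)$-dimensional balls of radii $r$ and $\{1+O(\omega)\}r$. The rest of the neighbourhood has volume $O(r^{d-k+1})$. Taking $r=\varepsilon_n(\varrho(t_0)\pm\omega)_+$ and $\omega$ small proves (A.4).

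By Vitali's theorem, finitely many disjoint cubes satisfying (A.4) cover $\mathcal B$ up to measure $\eta$. Subadditivity of $v_n$ then gives $\limsup v_n(\mathcal B)\le v(\mathcal B)$.

For the lower bound, choose a compact set $\mathcal B_0$ of interior points, each with $J(\dot F(t))>0$ and each the only preimage of its image, such that $v(\mathcal B\setminus\mathcal B_0)<\eta$. The map $F$ is injective on some open neighbourhood of $\mathcal B_0$. Otherwise, pairs of distinct points with equal images would converge to a single point of $\mathcal B_0$, where $F$ is locally injective. Apply Vitali's theorem inside this neighbourhood. The cubes have disjoint compact images, so their tubes are disjoint for large $n$, and the volumes add. □

Put

$$\nu_n=N^{1+k-d}(\sigma/h)^k.$$

By Condition 3, $\nu_n$ has a limit $\nu\in[0,\infty]$. Call $z\in\mathbb R^s$ *clear* if $r_j>R$ for every $j$ with $X_j\in B(z,2h)$. If $z$ is clear, all points of $\mathcal S\cap B(z,h)$ are regular. Let $\mathcal C'(z)$ be the event that $z$ is clear for the first $n-1$ observations.

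**Lemma A.6.** *Uniformly in $z$, $\mathbb P(\mathcal C'(z)^c)\le C\sigma^{3/4}$. If $E(z)$ are jointly measurable events determined by the first $n-1$ observations, then*

$$n\,\mathbb P\big(r_n\le R,\ E(X_n)\big)\le C\ell^kR^d\nu_n\sup_z\mathbb P(E(z))+O(n^{-1}).\tag{A.5}$$

*Proof.* On $\mathcal G$, if $X_n=z$ and $r_n\le R$, then $Y_n$ lies within $2R/N$ of $\hat Q_n'(\mathcal S\cap B(z,h))$. By Lemma A.2 *c)*, this image is covered by $C(N\sigma\ell)^k$ balls of radius $1/N$. So $Y_n$ lies in a set of volume at most $C(N\sigma\ell)^k(R/N)^d$, which is determined by $z$ and the other observations.

The density $f$ is bounded, and $z$ ranges over the $h$-neighbourhood of $\mathcal S$, which has volume $O(h^{s-k})$. Integrating over $z$ gives (A.5).

Integrating instead over a ball of radius $2h$, and using exchangeability, bounds the probability that its centre is not clear by $C\ell^kR^dN^{1+k-d}\sigma^k+O(n^{-1})\le C\sigma^{3/4}$. The same bound holds for $n-1$ observations. □

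For $|\eta|<1$, let $\mathcal T(z,\eta)$ be the set of $y$ such that, for some $x\in\mathcal S\cap B(z,h)$,

$$\Big\|NA(z)\{y-\hat Q_n'(x)\}-K\Big(\frac{x-z}h\Big)u\Big\|\le K\Big(\frac{x-z}h\Big)+\eta.$$

**Lemma A.7.** *For each $\eta\in(0,1)$ there is $\delta\in(0,1)$ such that, on $\mathcal G\cap\mathcal C'(X_n)$,*

$$W=W'+\mathbb I(r_n=0),\qquad Y_n\in\mathcal T(X_n,-\eta)\Rightarrow r_n=0,\qquad r_n\le\delta\Rightarrow Y_n\in\mathcal T(X_n,\eta).$$

*Proof.* Let $j<n$. If $\|X_j-X_n\|>2h$, then $r_j=r_j'$. Otherwise $r_j'>R$ and $r_j\ge R-C>0$. This proves the first claim.

Let $x\in\mathcal S\cap B(X_n,h)$, so that $x$ is regular for the first $n-1$ observations. Put

$$\psi_x(\theta)=-NS_n'(x,\theta)-K_n(x)u.$$

For $N\|\theta-\hat Q_n'(x)\|\le R/2$, the subdifferential of $NL_n(x,\cdot)$ at $\theta$ is

$$\{\psi_x(\theta)-K_n(x)U(Y_n-\theta)\}\ \text{ if }\theta\ne Y_n,\qquad B\big(\psi_x(\theta),K_n(x)\big)\ \text{ if }\theta=Y_n.\tag{A.6}$$

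By (A.3), when $N\|\theta-\hat Q_n'(x)\|\le C$,

$$\psi_x(\theta)=NA(X_n)\{\theta-\hat Q_n'(x)\}-K_n(x)u+o(1).$$

If $Y_n\in\mathcal T(X_n,-\eta)$, then $\|\psi_x(Y_n)\|\le K_n(x)$ for some such $x$, and (A.6) gives $\hat Q_n(x)=Y_n$. Conversely, (A.6) shows that $\|\psi_x(\hat Q_n(x))\|\le K_n(x)$ always holds. So $r_n\le\delta$ implies $Y_n\in\mathcal T(X_n,C\delta+o(1))$. □

The rate at which one more observation creates a contact is thus governed by

$$\mu_n(\eta)=n\int\mathbb I\big(\mathcal G'\cap\mathcal C'(z)\big)\int_{\mathcal T(z,\eta)}f(z,y)\,dy\,dz.$$

Let $J_k$ denote $J$ applied to the first $k$ columns of a matrix. With $dx$ denoting $k$-dimensional measure on $\mathcal S$, put

$$\lambda(\eta)=\kappa_{d-k}\int_{\|t\|\le1}\{K(t)+\eta\}_+^{d-k}dt\int_{\mathcal S}\frac{f(x,Q(x))}{\det A(x)}\,\mathbb EJ_k\Big(aA(x)\dot Q(x)+b\{g(x)\Sigma(x)\}^{1/2}\Gamma\Omega^{1/2}\Big)dx.$$

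**Lemma A.8.** *For each fixed $\eta\in(-1,1)$, $\mu_n(\eta)/\nu_n\to\lambda(\eta)$ in $L^2$.*

*Proof.* Write $z=x-h(0,t_2)$, where $x\in\mathbb R^k\times\mathcal A$, $t_2\in\mathbb R^{s-k}$ and $\|t_2\|\le1$. When $k=s$, simply $z=x$. Then $\mu_n(\eta)/\nu_n=\iint V_n(x,t_2)\,dt_2\,dx$, where

$$V_n(x,t_2)=\sigma^{-k}N^{d-k}\,\mathbb I\big(\mathcal G'\cap\mathcal C'(z)\big)\int_{\mathcal T(z,\eta)}f(z,y)\,dy.$$

This vanishes when $x$ is farther than $h$ from $\mathcal S$.

The points of $\mathcal S\cap B(z,h)$ have the form $x+h(t_1,0)$ with $\|(t_1,t_2)\|\le1$. Put $\varepsilon_n=1/(N\sigma)\to0$ and

$$F_n(t_1)=\sigma^{-1}A(z)\{\hat Q_n'(x+h(t_1,0))-\hat Q_n'(x)\}+\varepsilon_nK(t_1,t_2)u.$$

The map $y\mapsto\sigma^{-1}A(z)\{y-\hat Q_n'(x)\}$ sends $\mathcal T(z,\eta)$ onto the tube of Lemma A.5, with $\varrho(t_1)=K(t_1,t_2)+\eta$. So, on $\mathcal G'\cap\mathcal C'(z)$, $V_n$ is the normalized volume of that tube times $f(x,Q(x))/\det A(x)+o(1)$.

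On this event the implicit function theorem shows that $\hat Q_n'$ is $C^1$ on $\mathcal S\cap B(z,h)$, with derivative $(A_n')^{-1}\partial_xS_n'$. Put $H_n(t_1)=G_n'(x+h(t_1,0),Q(x))$. By (A.3) and Lemma A.2 *a)*, uniformly in $t_1$,

$$\dot F_n(t_1)=a\,\partial_{t_1}\{A(x)\dot Q(x)(t_1,0)\}+(N^{-1/2}/\sigma)\,\dot H_n(t_1)+o(1).\tag{A.7}$$

Since $\nabla K$ is Lipschitz with compact support, Rosenthal's inequality gives, for every $p\ge2$,

$$\mathbb E\|\dot H_n(0)\|^p\le C_p,\qquad\mathbb E\|\dot H_n(t_1)-\dot H_n(\bar t_1)\|^p\le C_p\|t_1-\bar t_1\|^p.$$

The same bounds hold for $H_n$. By Kolmogorov's criterion, $H_n$ is tight in $C^1$, and $\sup\|\dot H_n\|$ is bounded in every $L^p$, uniformly in $x$. A covering argument and (A.7) give $V_n\le C(1+\sup\|\dot H_n\|)^k$. So $V_n$ is also bounded in every $L^p$, uniformly in $(x,t_2)$.

Now fix $x$ in the relative interior of $\mathcal S$, and $\|t_2\|<1$. By the central limit theorem, $H_n$ converges in law in $C^1$ to a centred stationary Gaussian field $H$ with covariance $g(x)\Sigma(x)(K*K)(t_1-\bar t_1,0)$. At each point, $\dot H$ is distributed as the first $k$ columns of $\{g(x)\Sigma(x)\}^{1/2}\Gamma\Omega^{1/2}$. For two distinct values of $x$, the convergence is joint and the limits are independent, because the kernel windows are eventually disjoint. The indicator in $V_n$ tends to one in probability by Lemma A.6. Thus $F_n$ converges in law in $C^1$ to

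$$F(t_1)=aA(x)\dot Q(x)(t_1,0)+b\{H(t_1)-H(0)\}.$$

We check the hypothesis of Lemma A.5. If $b=0$, then $F$ is linear and the hypothesis is immediate. Let $b>0$ and fix $t_0$. On $\{t_1\ne t_0\}$, the field $F(t_1)-F(t_0)$ is $C^1$ and has locally bounded densities. Such a field from $\mathbb R^k$ to $\mathbb R^d$, with $k<d$, almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). By Fubini's theorem, the hypothesis holds almost surely.

Skorokhod's representation and Lemma A.5 now show that $V_n(x,t_2)$ converges in law to

$$V(x,t_2)=\kappa_{d-k}\frac{f(x,Q(x))}{\det A(x)}\int_{\|(t_1,t_2)\|\le1}\{K(t_1,t_2)+\eta\}_+^{d-k}J(\dot F(t_1))\,dt_1.$$

The convergence is joint, with independent limits, at two distinct values of $x$. We have $\iint\mathbb EV=\lambda(\eta)$. By uniform integrability and dominated convergence, the first two moments of $\mu_n(\eta)/\nu_n$ tend to $\lambda(\eta)$ and $\lambda(\eta)^2$. □

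### A.2 Proof of Theorem 2.1

If $s<d$, factoring $(\sigma/h)^s$ out of (2.1) shows that $\Lambda_n/\nu_n\to\lambda(0)$. If $\nu=\infty$, then $\sigma/h\to\infty$, so $b=1$ and $\lambda(0)>0$. Hence $\Lambda=\nu\lambda(0)$ exists, and it is finite exactly when $\nu$ is.

*Step 1: adding one observation.* Let $\phi'$ be any $[0,1]$-valued function of the first $n-1$ observations, and let $\eta$ and $\delta$ be as in Lemma A.7. Since $n\mathbb P(\mathcal G^c)\to0$, that lemma gives, uniformly in $\phi'$,

$$\begin{aligned}\mathbb E[\mu_n(-\eta)\phi']-o(1)&\le n\,\mathbb E[\phi';\,r_n=0,\ \mathcal C'(X_n)]\\&\le n\,\mathbb E[\phi';\,r_n\le\delta,\ \mathcal C'(X_n)]\le\mathbb E[\mu_n(\eta)\phi']+o(1).\end{aligned}\tag{A.8}$$

Also, $\nu_n/n\le1/N$, so Lemma A.6 gives $\mathbb P(r_n=0)\to0$ and $\mathbb P(\mathcal C'(X_n))\to1$. By Lemma A.7,

$$\mathbb P(W\ne W')\to0.\tag{A.9}$$

*Step 2: the Poisson limit.* In Steps 2 and 3, let $s<d$ and $\nu<\infty$. Lemma A.6 gives

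$$n\,\mathbb P\big(r_n\le R,\ \mathcal C'(X_n)^c\big)\le C\sigma^{1/2}\to0.\tag{A.10}$$

Combine (A.8), (A.10) and Lemma A.8, and let $\eta\downarrow0$. Since $\lambda$ is continuous, we obtain, uniformly in $\phi'$,

$$n\,\mathbb E[\phi';\,r_n=0]=\Lambda\,\mathbb E\phi'+o(1),\qquad\lim_{\delta\downarrow0}\limsup_n\,n\,\mathbb P(0<r_n\le\delta)=0.\tag{A.11}$$

Let $z_n$ be any real sequence, and put $\pi_j=\mathbb P(W=j,\ Z_n\le z_n)$. We have $|Z_n-Z_n'|\le CN^{-1/2}$. So the events $\{Z_n\le z_n\}$ and $\{Z_n'\le z_n\}$ can differ only on $E'=\{|Z_n'-z_n|\le CN^{-1/2}\}$. By Lemma A.3 *a)* and (A.11), both $\mathbb P(E')$ and $n\mathbb P(r_n=0,\,E')$ tend to zero. Exchangeability, Lemma A.7 and (A.9) to (A.11) now give

$$\begin{aligned}(j+1)\pi_{j+1}&=n\,\mathbb P(r_n=0,\ W=j+1,\ Z_n\le z_n)\\&=n\,\mathbb P(r_n=0,\ W'=j,\ Z_n'\le z_n)+o(1)=\Lambda\pi_j+o(1).\end{aligned}$$

Hence $\pi_j=\pi_0\Lambda^j/j!+o(1)$. By (A.11), $\mathbb EW\to\Lambda$, so $W$ is tight. Summing over $j$ yields $\pi_0e^\Lambda=\mathbb P(Z_n\le z_n)+o(1)$.

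By (A.2) and Lemma A.3 *a)*, $Z_n$ may be replaced by $(M_n^\circ)^{1/2}$. Since $z_n$ was arbitrary, Lemma A.4 gives (2.3). Letting $c\to\infty$ there, and using Lemma A.4 again, gives $\mathbb P(M_n<\infty)\to e^{-\Lambda}$.

*Step 3: near misses.* Fix $\delta\in(0,1)$. We show that, outside an event whose probability tends to zero,

$$\min_ir_i>\delta\quad\Longrightarrow\quad|M_n^{1/2}-Z_n|\le n^{-\epsilon}.\tag{A.12}$$

Let $\eta>0$ be a constant to be chosen below. Take $\beta$ so small that $\ell^sR^dn^{-\epsilon_\eta}\to0$. By (A.5), (A.10) and Lemma A.3 *c)*, with probability tending to one, every $i$ with $r_i\le R$ has two properties:

- $X_i$ is clear for the sample without observation $i$;
- $\|\zeta_n\|\le\eta\sqrt\ell+1$ on $\mathcal X\cap B(X_i,h)$.

Work on this event and on $\mathcal G$, and suppose that $\min_ir_i>\delta$. Let $x\in\mathcal X$ be irregular. Then $x\in B(X_i,h)$ for some $i$ with $r_i\le R$. All other responses with positive weight at $x$ are farther than $(R-C)/N$ from $\hat Q_n(x)$. By Lemma A.2 *b)*, together they contribute $O(1)$ to $A_n(x,\hat Q_n(x))$. Observation $i$ contributes at most $C/\delta$. By Lemma A.2 *d)*,

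$$\max\{T_n(x)^{1/2},\|\zeta_n(x)\|\}\le C\delta^{-1}(\eta\sqrt\ell+2).$$

The constant $C$ does not depend on $\eta$ or $\beta$. Choose $\eta$ so that $C\eta/\delta<c_1/2$. By Lemma A.3 *b)*, with probability tending to one, the suprema of $T_n$ and of $\|\zeta_n\|$ may then both be restricted to regular points. Now (A.3) proves (A.12).

By Lemma A.4, $M_n\le c$ forces $W=0$, almost surely on $\mathcal G$. Also,

$$\mathbb P(W=0,\ \min_ir_i\le\delta)\le n\,\mathbb P(0<r_n\le\delta).$$

Use (A.11), (A.12) and Lemma A.3 *a)*, and let $\delta\downarrow0$. This gives

$$\mathbb P(M_n\le c)=\mathbb P(W=0,\ M_n^\circ\le c)+o(1)$$

uniformly in $c$. Together with (2.3), it proves (2.2) for $\Lambda<\infty$.

*Step 4: the divergent cases.* Let $s$ be arbitrary. By exchangeability, Lemma A.7 and (A.8),

$$1\ge\mathbb P(W=1)=n\,\mathbb P(r_n=0,\ W=1)\ge\mathbb E[\mu_n(-\eta);\,W'=0]-o(1).$$

If $\nu>0$ and $\lambda(0)>0$, then Lemma A.8 and (A.9) give, on letting $\eta\downarrow0$,

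$$\limsup\mathbb P(W=0)\le1/\{\nu\lambda(0)\}.$$

If $s<d$ and $\nu=\infty$, the right side is zero. Lemma A.4 then gives $\mathbb P(M_n=\infty)\to1$, which completes part *i)*.

If $s\ge d$, then $k=d-1$ and $\nu\ge1$. When $\gamma\le2/(s+2)$, we have $b>0$, and the integrand over $\mathcal S$ in $\lambda(0)$ is continuous and positive on all of $\mathcal X$. Otherwise $a=1$. After a permutation of the covariates, the rank condition then makes this integrand positive on a nonempty open subset of $\mathcal X$. In both cases $\lambda(0)$ can be made arbitrarily large by the choice of the finite set $\mathcal A$. Since $M_n\ge\sup_{\mathcal S}T_n$, Lemma A.4 proves part *ii)*. □

### A.3 Proofs of Corollary 2.2 and Theorems 2.3 and 2.4

*Proof of Corollary 2.2.* The first claim follows from (A.2) and Lemma A.3 *a)*. For $s<d$,

$$\nu_n\asymp N^{s+1-d}+nN^{s/2-d}.$$

So $\nu=\infty$ if $\gamma<\gamma^*$, and $\nu=0$ if $\gamma>\gamma^*$ and $d\ge s+2$. In the remaining cases $0<\nu<\infty$, and the rank condition gives $\lambda(0)>0$. Now apply Theorem 2.1. □

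*Proof of Theorem 2.3.* On $\mathcal G$, if $x$ is irregular, then some $Y_i$ with $X_i\in B(x,h)$ lies within $2R/N$ of the estimate computed without it. Hence, uniformly in $x$,

$$\mathbb P(x\text{ is irregular},\ \mathcal G)\le Cnh^s(R/N)^d=CR^dN^{1-d}.\tag{A.13}$$

For part *i)*, take $\beta<\rho/d$. With probability tending to one, all grid points are regular, and (A.2) and (A.3) apply. The $\chi_d^2$ limit follows from the central limit theorem for $\zeta_n(x)$.

For part *ii)*, put $\delta=N^{-\rho/2}$. Let $\Pi$ be the number of pairs $(i,x)$ such that

$$x\in\mathcal X_n,\qquad X_i\in B(x,h),\qquad N\|Y_i-\hat Q_n(x)\|\le1,\qquad T_n(x)>N^{\rho/2}.$$

Call a grid point $x$ *good* if it is regular for the first $n-1$ observations and $\|\hat Q_n'(x)-Q(x)\|\ge N^{-1/2}/\ell$. By (A.13), Lemma A.2 *d)* and the central limit theorem, this has probability tending to one, uniformly in $x$. So, with probability tending to one, at least $m_n/2$ points are good.

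Let $x$ be good and $X_n\in B(x,h/2)$, so that $K_n(x)\ge1/C$. By (A.3), on $\mathcal G'$ the map $\psi_x$ from the proof of Lemma A.7 has derivative $N\{A(x)+o(1)\}$ on $B(\hat Q_n'(x),R/(2N))$. It is therefore a diffeomorphism from this ball onto a set containing any fixed ball about the origin. Consider the points $y$ of the ball for which

$$K_n(x)<\|\psi_x(y)\|\le K_n(x)+\delta,$$

and for which $\psi_x(y)$ makes an angle of at least $\pi/4$ with the line spanned by $\hat Q_n'(x)-Q(x)$. They form a set of volume at least $\delta N^{-d}/C$, on which $f(X_n,\cdot)\ge1/C$.

Suppose that $Y_n$ lies in this set and that $\mathcal G$ holds. By (A.6) and (A.1), $0<N\|Y_n-\hat Q_n(x)\|\le C\delta$. The score equation then gives

$$K_n(x)\,U(Y_n-\hat Q_n(x))=\psi_x(Y_n)+O(\delta).$$

So the $n$-th term of $\sqrt NA_n(x,\hat Q_n(x))\{\hat Q_n(x)-Q(x)\}$ has norm at least $1/(C\delta\ell)$. The other terms sum to $O(\ell)$. Thus $T_n(x)>N^{\rho/2}$, and the pair $(n,x)$ is counted in $\Pi$. No other pair at $x$ is counted, in $\Pi$ or in $\Pi'$, and the other grid points are unaffected. Hence $\Pi=\Pi'+1$.

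Exchangeability now gives

$$1\ge\mathbb P(\Pi=1)\ge C^{-1}\delta N^{1-d}\,\mathbb E[\#\{\text{good points}\};\ \Pi'=0,\ \mathcal G']-o(1).$$

Since $\delta N^{1-d}m_n\to\infty$, it follows that $\mathbb P(\Pi'=0)\to0$.

Finally, $\Pi\ge\Pi'$ unless $X_n$ is within $h$ of a grid point that is irregular for the first $n-1$ observations. By (A.13) and $m_nh^s\le C$, this has probability tending to zero. So $\mathbb P(\Pi\ge1)\to1$. □

*Proof of Theorem 2.4.* Take $\beta\le\rho$. On $\mathcal G$, Lemma A.2 gives

$$D_n^*(x)=A_n^{\tau_n}(x,\hat Q_n(x))/g_n(x)=D(x)+O(n^{-\epsilon})$$

uniformly in $x$. Hence $(M_n^*)^{1/2}=Z_n+O(n^{-\epsilon})$, and Lemma A.3 *a)* completes the proof. □
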